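# Tight Bounds on the Manifold Identification Time of Multistage Dual Averaging Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging identifies the optimal manifold of a stochastic learning problem, but it takes longer to do so as the problem approaches degeneracy. This paper determines the worst-case time in terms of the identification threshold $\epsilon$, for convex losses with bounded Lipschitz gradients and objectives with a strong local minimizer. We consider Euclidean dual averaging run in $k$ stages. The scalar proximal coefficients are arbitrary and may be adaptive, the gradient weights are fixed before each stage and grow at most geometrically, and each restart uses a bounded convex combination of earlier iterates. For small $\epsilon$, we construct an $\ell_1$-regularized problem in dimension $k+4$ on which every such method needs $\Omega(\epsilon^{-2-2/(3^k-1)})$ iterations to reach the manifold with constant probability. One method in the class, given the problem constants, attains this order for every partly smooth convex regularizer at a nondegenerate solution. Within this class, the best exponent without restarts is therefore 3, and $\log_3\log(1/\epsilon)+O(1)$ stages are necessary and sufficient for $O(\epsilon^{-2})$ iterations.

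## 1. Introduction

Nonsmooth regularizers are used in learning to place the solution on a manifold of structured points, such as the vectors with a given sign pattern. Most stochastic gradient methods do not stay on this manifold, because each new sample moves the iterate off it. The regularized dual averaging (RDA) method of Xiao (2010), which extends that of Nesterov (2009), avoids this difficulty by working with the average of all past gradients.

Lee & Wright (2011; 2012) proved that RDA identifies the optimal manifold. Their analysis rests on a threshold $\epsilon>0$: a point lies on the manifold if it is $\epsilon$-close to the solution and has a subgradient of norm below $\epsilon$. In the 2011 paper, the probability of missing the manifold at iteration $t$ is bounded by $O(\epsilon^{-2}t^{-1/4})$ along a set of iterations of density one. This bound becomes informative when $t$ has order $\epsilon^{-8}$.

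Later work has strengthened this guarantee. For sparsity-inducing regularizers, and under strong convexity assumptions, bounds of order $\epsilon^{-4}$ are known for RDA and for a variance-reduced method (Sun et al., 2019; Dai et al., 2023, Table 1). Duchi & Ruan (2021) proved almost sure finite identification for a variant with decreasing gradient weights. It is natural to hope that better parameters would give $\epsilon^{-2}$, the number of samples needed to estimate a mean to accuracy $\epsilon$.

Results on convergence rates support this hope in part. For quadratic losses, the averaged iterate of dual averaging has squared error $O(1/t)$ (Flammarion & Bach, 2017). For general strongly convex losses, Juditsky & Nesterov (2014) obtain this rate by restarting the method logarithmically many times. We know of no earlier lower bound on the identification time that holds across parameter choices, or that shows how many restarts are needed.

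In this paper, we find the exact worst-case order of the identification time for the $k$-stage methods of Section 2.1, under the assumptions of Section 2.2. For small $\epsilon$ it is $\epsilon^{-p_k}$, where
$$p_k:=2+\frac{2}{3^k-1}.$$

| Method | Worst-case iterations |
|---|---|
| Standard RDA, with a parameter independent of $\epsilon$ | $\Theta(\epsilon^{-4})$ |
| One stage, best parameters | $\Theta(\epsilon^{-3})$ |
| Two stages | $\Theta(\epsilon^{-9/4})$ |
| Three stages | $\Theta(\epsilon^{-27/13})$ |
| $k$ stages | $\Theta(\epsilon^{-p_k})$ |

The lower bounds concern the first visit to the manifold. For each $k$ and $\epsilon$, a single well-conditioned problem defeats every method in the class, even one tuned with full knowledge of that problem.

The delay comes from the averaging itself. A zero coordinate is released only when its gradient, averaged over the whole stage, crosses the $\ell_1$ threshold. In our example one coordinate is pulled away from zero with strength $\epsilon$, while errors in the other coordinates push it back. Suppose for illustration that the weights equal 1 and the proximal coefficient is a constant $\beta$. Noise causes errors of size $\beta^{-1/2}$, so we need $\beta\gtrsim\epsilon^{-2}$. Moving another coordinate a distance $d$ then accumulates a push of size $\beta d$, which takes $\beta d/\epsilon\gtrsim d/\epsilon^3$ iterations to cancel. We link $k$ such obstacles so that each stage can pass only one.

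The linking follows the idea of zero-chain functions (Nesterov, 2004; Carmon et al., 2020), applied here to stages in place of single iterations. Doubly exponential scales like ours also appear in batched bandit problems (Perchet et al., 2016).

### 1.1. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, and apply these operations to vectors componentwise. The size of a finite set $I$ is $\mathrm{card}(I)$. The symbols $C_0$ and $C_1$ denote absolute constants, which we have not tried to make small.

## 2. Dual Averaging in Stages

We study the problem
$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E_\xi F(w;\xi).\tag{1}$$
The regularizer $\Psi$ is closed, proper and convex. Each $F(\cdot;\xi)$ is convex and differentiable on an open convex set $\mathcal O\supseteq\mathrm{dom}\,\Psi$. We denote the solution by $w^*$. A method receives a starting point $u_1\in\mathrm{dom}\,\Psi$ and a stream of i.i.d. samples, of which it uses one per iteration.

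### 2.1. Multistage Dual Averaging Methods

A *stage* has a center $u$, weights $\alpha_t>0$, and proximal coefficients $\beta_t>0$. It sets $w_1=u$ and, for $t=1,2,\dots$, computes $g_t=\nabla F(w_t;\xi_t)$ and
$$w_{t+1}=\arg\min_w\Big\{\sum_{s=1}^t\alpha_s\big(\langle g_s,w\rangle+\Psi(w)\big)+\frac{\beta_t}{2}\|w-u\|^2\Big\}.\tag{2}$$
We write $A_t=\alpha_1+\dots+\alpha_t$, with $A_0=0$. The first stage has center $u_1$. Below, $D$ is a bound on $\|w^*-u_1\|$.

**Definition 1.** *Let $K\ge2$. A method consisting of successive stages is* $K$-admissible *if the following hold.*

- *(i) The weights of each stage are fixed before it begins, and $\alpha_t\le KA_{t-1}$ for $t\ge2$.*
- *(ii) The coefficients $\beta_t$ and the decision to end a stage depend, in any way, on the samples seen so far.*
- *(iii) Each later center is a convex combination of iterates from earlier stages, and lies within distance $KD$ of $u_1$.*

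*All of these choices may depend on the problem.*

The standard RDA method has one stage, with $\alpha_t=1$ and $\beta_t=2\gamma\sqrt t$ for a parameter $\gamma>0$. The variant of Duchi & Ruan (2021) has one stage, decreasing weights, and $\beta_t=1$. For suitable $K$, condition (i) also permits polynomially or geometrically increasing weights. The sequence $\beta_t$ need not be monotone.

### 2.2. Manifold and Assumptions

We use the following conditions, in which $\mathcal M$ denotes the optimal manifold.

- **Unbiasedness:** $\mathbb E_\xi\nabla F(w;\xi)=\nabla f(w)$ on $\mathcal O$.

- **Lipschitz Property:** Each $\nabla F(\cdot;\xi)$ is $L$-Lipschitz on $\mathcal O$.

- **Boundedness:** $\|w^*-u_1\|\le D$, and $\|\nabla F(w;\xi)-\nabla f(w^*)\|\le G$ for all $w\in\mathcal O$ and all $\xi$.

- **Strong Local Minimizer:** For some $c,\bar r>0$,
$$\phi(w)\ge\phi(w^*)+c\|w-w^*\|^2\quad\text{whenever }\|w-w^*\|\le\bar r.\tag{3}$$

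- **Identification Threshold:** For some $\epsilon\in(0,D]$,
$$\|w-w^*\|<\epsilon\ \text{ and }\ \mathrm{dist}(0,\partial\phi(w))<\epsilon\quad\Longrightarrow\quad w\in\mathcal M.\tag{4}$$

All of them follow from the assumptions of Lee & Wright (2011). In particular, their Theorem 2, which builds on Hare & Lewis (2004), gives (4) for some $\epsilon>0$ whenever $\phi$ is partly smooth at $w^*$ relative to $\mathcal M$ and $w^*$ is nondegenerate, that is, $0\in\mathrm{ri}\,\partial\phi(w^*)$.

### 2.3. A Hard $\ell_1$-regularized Problem

Fix $k\ge1$ and $K\ge2$, and let $\epsilon>0$ satisfy
$$Q:=\epsilon^{-2/(3^k-1)}\ge10^5K^2.\tag{5}$$
For $j=0,\dots,k$, define
$$\delta_j=\epsilon\,Q^{(3^{k-j}-1)/2},\qquad\kappa_j=2^{j-k},\qquad d_j=\kappa_j^2\delta_j.$$
Then $\delta_0=1$, $d_0=4^{-k}$ and $d_k=\epsilon$. For $j\ge1$, put
$$r_j=\frac{d_j}{d_{j-1}}=\frac{4\delta_j}{\delta_{j-1}},\qquad\nu_j=\frac{d_j}{\kappa_j}=\kappa_j\delta_j.$$
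Since $Q\delta_j\le\delta_{j-1}\le1$ and $\delta_j^3/\delta_{j-1}=\epsilon^2/Q=\epsilon^{p_k}$, we have
$$r_j\le4/Q,\qquad\nu_j\le r_j/4,\qquad\nu_j^2r_j=4\kappa_j^2\epsilon^{p_k}.\tag{6}$$

The variable is $w=(x,y)$, with $x\in\mathbb R^3$ and $y=(y_0,\dots,y_k)$. Let $x^*=\frac12\mathbf 1$ and $w^*=(x^*,d_0,\dots,d_k)$, and write $\tilde x=x-x^*$ and $\tilde y_j=y_j-d_j$. Let $\theta$ be the smoothed hinge function given by $\theta(0)=0$ and $\theta'(s)=\min\{s_+,1\}$. Define
$$H(w)=\theta(\|w-w^*\|)+\sum_{j=1}^k\kappa_j^2\Bigg[\theta\Big(\frac{\tilde y_j-\tilde y_{j-1}}{\kappa_j}\Big)+\sum_{i=1}^3\sum_{\pm}\theta\Big(\frac{\tilde y_j}{\kappa_j}\pm\tilde x_i\Big)\Bigg].\tag{7}$$
With $\xi$ uniform on the unit sphere of $\mathbb R^3$, our problem is
$$F(w;\xi)=H(w)+\langle\xi,x\rangle-4\langle\mathbf 1,w\rangle,\qquad\Psi(w)=4\|w\|_1,\qquad u_1=0.\tag{8}$$

**Problem Constants:** The function $H$ is convex and nonnegative, $H(w^*)=0$, and $\phi(w)=H(w)+8\langle\mathbf 1,w_-\rangle$. The first term of (7) gives (3) with $c=1/2$ and $\bar r=1$. Also $\|w^*\|^2\le3/4+1/15$, so we take $D=1$.

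The first term of (7) has gradient $(w-w^*)/\max\{1,\|w-w^*\|\}$, which is 1-Lipschitz and has norm at most 1. The $j$th summand has gradient norm at most $7\sqrt2\kappa_j\le10\kappa_j$. Including the noise, we can take $G=22$. For every $(x,y)$,
$$\sum_{j=1}^k\Big[(y_j-y_{j-1})^2+\sum_{i=1}^3\sum_\pm(y_j\pm\kappa_jx_i)^2\Big]\le10\|y\|^2+\tfrac83\|x\|^2.$$
As $\theta'$ is 1-Lipschitz, we can take $L=11$. None of these constants depends on $k$ or $\epsilon$.

**Optimal Manifold:** The manifold $\mathcal M$ consists of the points with the sign pattern of $w^*$, that is, with all entries positive. The smallest entry of $w^*$ is $d_k=\epsilon$, so (4) holds. Since $\Psi$ is linear near $w^*$, partial smoothness and nondegeneracy hold as well. To give $\mathcal M$ positive codimension, one can append coordinates with optimal value zero that enter only $\Psi$ and the first term of (7). They remain zero and play no part in the analysis.

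**Form of the Iterates:** Within a stage, let
$$z_t=-\sum_{s=1}^t\alpha_s\big(\nabla H(w_s)+(\xi_s,0)\big).$$
The objective in (2) equals $-\langle z_t,w\rangle+8A_t\langle\mathbf 1,w_-\rangle+\frac{\beta_t}2\|w-u\|^2$. Every entry of $\nabla H(w)+(\xi,0)$ is at most 8. Hence, if $u\ge0$, this separable objective is strictly decreasing in each coordinate on the negative half-line, and
$$w_{t+1}=(u+z_t/\beta_t)_+.\tag{9}$$
By induction, all centers and iterates of an admissible method are nonnegative.

We measure the errors in the coordinates by
$$X(w)=\min\{\|x-x^*\|_\infty,1\},\qquad Y_j(w)=(d_j-y_j)_+.$$
Part (iii) of the next lemma shows that these errors push $y_j$ toward zero.

**Lemma 1.** *Let $w\ge0$ and $1\le j\le k$.*

- *(i) $\|\nabla_xH(w)\|\le7X(w)$.*
- *(ii) If $y_j=0$, then $\partial H(w)/\partial y_{j-1}\ge-2Y_{j-1}(w)$.*
- *(iii) If $y_j=\dots=y_k=0$, then $\partial H(w)/\partial y_j\ge Y_{j-1}(w)+\kappa_jX(w)-4d_j$.*

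*Proof.* See Appendix. □

### 2.4. Lower Bounds for Manifold Identification

We first state a fact about weighted random walks. Fix positive weights $\alpha_1,\dots,\alpha_T$, and let $\omega_1,\dots,\omega_T$ be independent and uniform on $[-1,1]$. We measure time by accumulated weight. For $\tau\in[0,A_T)$, let $s(\tau)$ be the index with $A_{s(\tau)-1}\le\tau<A_{s(\tau)}$, and put
$$S(\tau)=\sum_{s:\,A_s\le\tau}\alpha_s\omega_s.$$

**Definition 2.** *Let $a,\sigma>0$ and $0<h\le a/8$. The walk is* $(a,h,\sigma)$-flat *if both of the following hold.*

- *(i) $3a\le A_T$, and $\alpha_{s(\tau)}\le h/2$ for all $\tau<3a$.*
- *(ii) The set of $\tau\in[a,2a)$ with $|S(\tau+h)-S(\tau)|\le\sigma h$ has measure at least $a/2$.*

**Lemma 2.** *Let $n_a=\mathrm{card}\{s\le T:a<A_s\le4a\}$. The walk is $(a,h,\sigma)$-flat with probability at most $64\sigma^2(h/a)\,n_a$.*

*Proof.* See Appendix. □

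We can now prove the main result.

**Theorem 1.** *Suppose that (5) holds. Apply any $K$-admissible method with at most $k$ stages to problem (8), for a total of $T$ iterations. With probability at least*
$$1-C_0K^4\,T\epsilon^{p_k},$$
*every iterate has $y_k=0$, and hence no iterate lies on $\mathcal M$.*

*Proof.* Say that stage $j$ *escapes* if one of its iterates has a nonzero entry among $y_j,\dots,y_k$. It suffices to bound the probability that some stage escapes.

Fix $j$, condition on the history up to the start of stage $j$, and suppose that no earlier stage has escaped. The center $u$ then satisfies $u\ge0$ and $\|u\|\le K$, and its entries $y_{j-1},\dots,y_k$ vanish. We use a superscript $x$ for the first three entries of a vector. Choose a unit vector $e\in\mathbb R^3$ orthogonal to $x^*-u^x$.

Let $\xi_1,\dots,\xi_T$ be the next $T$ samples in the stream, whether or not the stage uses them all. Extend the weights to length $T$ if necessary. A projection of the uniform distribution on the sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so Lemma 2 applies to $\omega_s=\langle e,\xi_s\rangle$. We show, path by path, that an escape forces this walk to be flat at some scale.

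Let $w_{t+1}$ be the first iterate of the stage with a nonzero entry among $y_j,\dots,y_k$. Write $A=A_t$, $r=r_j$ and $\nu=\nu_j$. For $s\le t$, write $X_s=X(w_s)$ and $Y^s=Y_{j-1}(w_s)$.

**(i) The average error is small.** For $i>j$ and $s\le t$, Lemma 1(iii) gives $\partial H(w_s)/\partial y_i\ge d_{i-1}-4d_i>0$. By (9), the nonzero entry must therefore be $y_j$, and the $y_j$ entry of $z_t$ is positive. Lemma 1(iii) now gives $\sum_{s\le t}\alpha_s(Y^s+\kappa_jX_s)<4d_jA$. Thus
$$\sum_{s\le t}\alpha_sX_s\le4\nu A,\qquad\sum_{s\le t}\alpha_sY^s\le4rd_{j-1}A.\tag{10}$$
Call a step $s\le t$ *near* if $X_s\le1/4$ and $Y^s\le d_{j-1}/2$, and *far* otherwise. Step 1 is far. By (10) and (6),
$$\sum_{s\text{ far}}\alpha_s\le16\nu A+8rA\le12rA.\tag{11}$$
In particular, near steps exist.

**(ii) The proximal coefficient is small at near steps.** Let $s$ be near. The $y_{j-1}$ entry of $w_s$ is at least $d_{j-1}/2$, and that of $u$ is zero. By Lemma 1(ii) and (10), the same entry of $z_{s-1}$ is at most $8rd_{j-1}A$. Hence (9) implies
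$$\beta_{s-1}\le B:=16rA.$$
Also $w_s^x\in[1/4,3/4]^3$, so (9) gives $z^x_{s-1}=\beta_{s-1}(w_s^x-u^x)$. Using $\|w_s^x-u^x\|\le2K$ and the choice of $e$, we obtain
$$\|z^x_{s-1}\|\le32KrA,\qquad|\langle e,z^x_{s-1}\rangle|=\beta_{s-1}|\langle e,w_s^x-x^*\rangle|\le\sqrt3\,BX_s.\tag{12}$$

**(iii) The weights are small on an initial segment.** Let $s<s'$ be consecutive near steps. Then
$$\alpha_s\xi_s=z^x_{s-1}-z^x_{s'-1}-\sum_{s<i<s'}\alpha_i\xi_i-\sum_{s\le i<s'}\alpha_i\nabla_xH(w_i).$$
All samples have norm 1. From (10)–(12) and Lemma 1(i),
$$\alpha_s\le64KrA+12rA+28\nu A\le74KrA.$$
Let $m\ge2$ be the last near step. In view of (11), the bound $\alpha_s\le74KrA$ holds for every $s<m$.

We have $A_m\ge(1-12r)A\ge\frac34A$. Admissibility gives $A_m\le\frac32KA_{m-1}$, so $A_{m-1}\ge A/(2K)$. Choose an integer power of two $a$ with
$$\frac A{12K}<a\le\frac A{6K},\qquad\text{and set}\quad h=1800K^2ra.\tag{13}$$
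Then $3a\le A_{m-1}$, and $h\le a/8$ by (5) and (6). For $\tau<3a$ we have $s(\tau)<m$, so $\alpha_{s(\tau)}\le888K^2ra\le h/2$. This verifies Definition 2(i).

**(iv) Most increments of the walk are small.** Let $E$ be the set of $\tau\in[a,2a)$ for which both $s(\tau)$ and $s(\tau+h)$ are near. By (11), its complement in $[a,2a)$ has measure at most $24rA\le288Kra\le a/4$. For $\tau\in E$,
$$S(\tau+h)-S(\tau)=\langle e,z^x_{s(\tau)-1}\rangle-\langle e,z^x_{s(\tau+h)-1}\rangle-\sum_{s:\,\tau<A_s\le\tau+h}\alpha_s\langle e,\nabla_xH(w_s)\rangle.$$
We integrate the absolute value over $E$. For the first two terms we use (12) and $\int_0^AX_{s(\tau)}\,d\tau=\sum_{s\le t}\alpha_sX_s$. In the last term, each index $s$ occurs for a set of $\tau$ of measure at most $h$. With Lemma 1(i) and (10), this gives
$$\int_E|S(\tau+h)-S(\tau)|\,d\tau\le(2\sqrt3B+7h)\sum_{s\le t}\alpha_sX_s\le14\nu A(B+2h).\tag{14}$$
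Since $B\le192Kra\le h$ and $A<12Ka$, the right-hand side is at most $504K\nu ah$. Put $\sigma=2016K\nu$. The increment exceeds $\sigma h$ in absolute value on a subset of $E$ of measure at most $a/4$. The walk is therefore $(a,h,\sigma)$-flat.

It remains to add up the probabilities. The numbers $\sigma$ and $h/a$ do not depend on the path. Each index $s$ is counted in $n_a$ for two powers of two $a$, so $\sum_an_a=2T$. By Lemma 2 and (6), the conditional probability that stage $j$ escapes is at most
$$128\,(2016K\nu_j)^2\,(1800K^2r_j)\,T=\tfrac34C_0K^4\kappa_j^2\,T\epsilon^{p_k},$$
for a suitable absolute constant $C_0$. Summing over $j$ and using $\sum_j\kappa_j^2\le4/3$ completes the proof. □

For the standard schedule, the same argument gives a stronger bound.

**Theorem 2.** *Let $k=1$ and $\epsilon\le1/(4\cdot10^5)$. On problem (8), standard RDA with parameter $\gamma$ visits $\mathcal M$ within $T$ iterations with probability at most $C_1(1+\gamma)^2\epsilon^2\sqrt T$.*

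*Proof.* We follow the previous proof with $K=2$, $\nu=\epsilon$, $r=4\epsilon$ and $A=t$. Step 1 is far, so (11) gives $t\ge1/(48\epsilon)$. The scale $a$ in (13) thus satisfies $64\le a\le T$ and $t<24a$.

Now take $h=\sqrt a$. Then $h\le a/8$, and every weight is at most $h/2$. Since $\beta_{s-1}\le2\gamma\sqrt t\le10\gamma h$, the second bound in (12) and the estimate (14) hold with $B=10\gamma h$. The right-hand side of (14) is then at most $3360(1+\gamma)\epsilon ah$. So the walk is $(a,\sqrt a,\sigma)$-flat with $\sigma=13440(1+\gamma)\epsilon$.

Here $n_a\le3a$, so Lemma 2 bounds the probability of this event by $192\sigma^2\sqrt a$. We sum over the powers of two $a\le T$. □

## 3. Dual Averaging with Optimal Identification Time

We now describe a method that matches Theorem 1 on every problem satisfying the assumptions of Section 2.2.

### 3.1. The $k$-Stage Algorithm

Define
$$\mu=c\min\{1,\bar r/(4D)\},\qquad\rho(w)=\min\{\|w-w^*\|,4D\}.$$
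When $\|w-w^*\|>\bar r$, convexity and (3) give $\phi(w)-\phi(w^*)\ge c\bar r\|w-w^*\|$. Together with (3), this shows that
$$\phi(w)-\phi(w^*)\ge\mu\rho(w)^2\quad\text{for all }w.\tag{15}$$

Given a target accuracy $\eta\in(0,D]$, we use the decreasing radii
$$D_j=2^{k-j}\,\eta\,(D/\eta)^{(3^{k-j}-1)/(3^k-1)},\qquad j=0,\dots,k.$$
They satisfy $D_0\ge D$, $D_k=\eta$, and
$$D_{j-1}/D_j^3=2\cdot4^{j-k}D^{p_k-2}\eta^{-p_k}.\tag{16}$$

> **Algorithm 1** $k$-Stage RDA.
>
> **Input:** $u_1$, $k$, $\eta$, and the constants $G$, $\mu$, $D$.
>
> **For** $j=1,\dots,k$:
>
> 1. Set $b_j=\mu D_j/(2D_{j-1})$ and $N_j=\lceil320\,G^2D_{j-1}/(\mu^2D_j^3)\rceil$.
> 2. Run $2N_j$ iterations of (2) with center $u_j$, weights $\alpha_t=\min\{t,\,2N_j+1-t\}$, and $\beta_t=b_jA_t$.
> 3. Let $u_{j+1}$ be the projection of the last iterate onto the ball of radius $D$ about $u_1$.
>
> **Output:** the last iterate $\hat w$ of stage $k$.

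The projection in step 3 lies on the segment from $u_1$ to the last iterate, so the algorithm is 2-admissible.

Each stage is assembled from known devices. It applies the form of RDA for strongly convex regularizers (Xiao, 2010) to $\Psi+\frac{b_j}2\|\cdot-u_j\|^2$. The increasing weights remove a logarithmic factor, as in Lacoste-Julien et al. (2012). The last iterate is controlled by the suffix argument of Shamir & Zhang (2013), with linearly decreasing weights as in Zamani & Glineur (2023) and Defazio et al. (2023).

**Lemma 3.** *Consider a stage with $\alpha_t=\min\{t,2N+1-t\}$ and $\beta_t=bA_t$, whose center $u\in\mathrm{dom}\,\Psi$ satisfies $\Delta:=\|u-w^*\|\le2D$. Then*
$$\max\Big\{\mathbb E\rho(w_{2N+1})^2,\ \frac1{A_{2N}}\sum_{t=2}^{2N}\alpha_t\,\mathbb E\rho(w_{t+1})^2\Big\}\le\frac{80G^2}{\mu bN}+\frac{b^2\Delta^2}{\mu^2}.$$

*Proof.* See Appendix. □

### 3.2. Upper Bound for Manifold Identification

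**Theorem 3.** *Under the assumptions of Section 2.2, Algorithm 1 performs at most*
$$2k+2000\,(G/\mu)^2D^{p_k-2}\eta^{-p_k}$$
*iterations. Its output satisfies $\mathbb E\rho(\hat w)^2\le\eta^2$ and*
$$\mathbb P(\hat w\notin\mathcal M)\le\Lambda^2\eta^2/\epsilon^2,$$
*where $L':=\max\{L,G/(4D)\}$ and $\Lambda:=1+3L'+2\mu$.*

*Proof.* The iteration count follows by summing $2N_j$ and using (16).

Let $\Delta_j=\|u_j-w^*\|$. The ball in step 3 contains $w^*$. Hence $\Delta_j\le2D$ for all $j$, and $\Delta_{j+1}$ is at most the value of $\rho$ at the last iterate of stage $j$.

Suppose that $\mathbb E\Delta_j^2\le D_{j-1}^2$, as is true for $j=1$. We apply Lemma 3 conditionally on $u_j$ and take expectations. Both quantities in the lemma are then at most $D_j^2/2+D_j^2/4\le D_j^2$. This continues the induction and proves $\mathbb E\rho(\hat w)^2\le\eta^2$.

Moving the linear function $\langle\nabla f(w^*),\cdot\rangle$ from $F$ to $\Psi$ changes neither $\phi$ nor the iterates. We may therefore assume $\nabla f(w^*)=0$, so that $\|g_t\|\le G$ and $\|\nabla f(w)\|\le L'\rho(w)$.

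Consider the last stage, with $N=N_k$, $b=b_k$ and $\bar g=A_{2N}^{-1}\sum_t\alpha_tg_t$. Optimality in (2) gives
$$\nabla f(\hat w)-\bar g-b(\hat w-u_k)\in\partial\phi(\hat w).$$
Define
$$R=\rho(\hat w)+\|\nabla f(\hat w)\|+\|\bar g\|+b\big(\rho(\hat w)+\Delta_k\big).\tag{17}$$
If $R<\epsilon$, then $\rho(\hat w)=\|\hat w-w^*\|$, and (4) shows that $\hat w\in\mathcal M$. By Markov's inequality, it suffices to prove $\mathbb ER^2\le\Lambda^2\eta^2$.

The first, second and fourth terms of (17) have root mean square at most $\eta$, $L'\eta$ and $b(\eta+D_{k-1})\le\mu\eta$, respectively. For the third term we use $A_{2N}=N(N+1)$ and split $\bar g$ into three parts.

- The weighted sum of the martingale differences $g_t-\nabla f(w_t)$ has root mean square at most $G/\sqrt N$.
- The terms $\nabla f(w_1)$ and $\nabla f(w_2)$ contribute at most $3G/A_{2N}\le2G/\sqrt N$.
- Since $\alpha_{t+1}\le2\alpha_t$, the remaining terms have norm at most $2L'A_{2N}^{-1}\sum_{t=2}^{2N}\alpha_t\rho(w_{t+1})$. By Jensen's inequality, this has root mean square at most $2L'\eta$.

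The choice of $N$ gives $3G/\sqrt N\le\mu\eta$. Adding these bounds proves the claim. □

The same calculation shows that the exponent in Theorem 2 is exact. Under the hypotheses of Lee & Wright (2011, Theorem 1), standard RDA has regret $O(\sqrt t)$. By (15), $t^{-1}\sum_{s\le t}\mathbb E\rho(w_s)^2=O(t^{-1/2})$, and so the average of the first $t$ gradients has mean squared error $O(t^{-1/2})$. Take $\hat w=w_{t+1}$ and $b=2\gamma/\sqrt t$ in (17), with $t$ uniform on $\{T,\dots,2T\}$. Then $\mathbb ER^2=O(T^{-1/2})$, so $O(\epsilon^{-4})$ iterations suffice for fixed $\gamma$.

## 4. Consequences

Consider all problems that satisfy the assumptions of Section 2.2 with $(G,L,c,\bar r,D)=(22,11,\frac12,1,1)$ and threshold $\epsilon$. Fix $K\ge2$. Let $T_k(\epsilon)$ be the least $T$ such that, for each of these problems, some $K$-admissible method with at most $k$ stages visits $\mathcal M$ within $T$ iterations with probability at least $1/2$.

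**Corollary 1.** *Whenever (5) holds, $T_k(\epsilon)=\Theta(\epsilon^{-p_k})$, with constants that depend only on $K$. Moreover, for every sufficiently large constant $C$, the least $k$ with $T_k(\epsilon)\le C\epsilon^{-2}$ is $\log_3\log(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

*Proof.* Theorem 3 with $\eta=\epsilon/(2\Lambda)$ gives $T_k(\epsilon)\le2k+O(\epsilon^{-p_k})$, uniformly in $k$. Under (5) we have $2k\le1/\epsilon$, and Theorem 1 gives $T_k(\epsilon)\ge\epsilon^{-p_k}/(2C_0K^4)$. This proves the first claim.

For the second, recall that $\epsilon^{-p_k}=Q\epsilon^{-2}$. The choice $k=\lceil\log_3(1+2\log(1/\epsilon))\rceil$ gives $\log Q\le1$, and so $T_k(\epsilon)=O(\epsilon^{-2})$. Conversely, $T_k(\epsilon)\le C\epsilon^{-2}$ implies $Q\le\max\{10^5K^2,\,2C_0K^4C\}$. The conclusion follows from $3^k-1=2\log(1/\epsilon)/\log Q$. □

**Rate of Convergence:** On the event in Theorem 1, every convex combination $w$ of the iterates has $y_k=0$, so $\|w-w^*\|\ge\epsilon$. For fixed $k$ and large $T$, take $\epsilon=(2C_0K^4T)^{-1/p_k}$. With probability at least $1/2$, every way of averaging the iterates then leaves
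$$\|w-w^*\|^2=\Omega\big(T^{-(1-3^{-k})}\big).$$
By Theorem 3 and Markov's inequality, Algorithm 1 attains this order with probability at least $3/4$. The optimal rates for one, two and three stages are thus $T^{-2/3}$, $T^{-8/9}$ and $T^{-26/27}$.

**Strongly Convex Losses:** Add to $\Psi$ in (8) the indicator of the box $\{0\le w\le2w^*\}$. The problem becomes that of minimizing $H$ over this box, where $H$ is 1-strongly convex with an 11-Lipschitz gradient. In (9), the positive part is replaced by projection onto the box. Each use of (9) in the proof of Theorem 1 remains valid, and the bound $\|w_s^x-u^x\|\le2K$ is now automatic. The lower bounds therefore persist. Projected stochastic gradient descent has mean squared error $O(1/T)$ on the same problem (Nemirovski et al., 2009). So no admissible method with a fixed number of stages matches its worst-case rate.

**Scope of the Lower Bound:** The loss (8) has a Lipschitz gradient but a discontinuous Hessian, and we make no claim about least squares or logistic regression. Definition 1 excludes coordinatewise proximal coefficients, as well as weights that adapt to the samples of the current stage. The bound concerns the iterates themselves. A separate procedure that enlarges the candidate manifold, such as the safeguard in the RDA$^+$ algorithm of Lee & Wright (2011), may recover the missing coordinate earlier.

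## 5. Conclusion

We have determined how far the identification time of dual averaging can be reduced by admissible choices of weights, proximal coefficients and restarts. Tuning a single stage lowers the worst-case exponent from 4 to 3, and no further. With $k$ stages the exponent is exactly $2+2/(3^k-1)$, and reaching the order $\epsilon^{-2}$ takes $\log_3\log(1/\epsilon)+O(1)$ stages. Our results leave open the corresponding exponents for losses with a Lipschitz Hessian.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

(i) The first term of (7) contributes at most $\min\{|\tilde x_i|,1\}\le X(w)$ to $|\partial H/\partial x_i|$. The $j$th summand contributes
$$\kappa_j^2\,\big|\theta'(\tilde y_j/\kappa_j+\tilde x_i)-\theta'(\tilde y_j/\kappa_j-\tilde x_i)\big|\le2\kappa_j^2X(w).$$
Since $\sum_j\kappa_j^2\le4/3$, we get $\|\nabla_xH(w)\|\le\frac{11}3\sqrt3\,X(w)\le7X(w)$.

(ii) Only two terms of (7) can have a negative derivative in $y_{j-1}$. One is the first term, whose derivative is at least $-Y_{j-1}(w)$. The other is $\kappa_j^2\theta((\tilde y_j-\tilde y_{j-1})/\kappa_j)$. Its derivative is at least $-(\tilde y_j-\tilde y_{j-1})_+$, which is at least $-Y_{j-1}(w)$ because $\tilde y_j<0$.

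(iii) By the argument for (ii), the negative contributions to $\partial H/\partial y_j$ total at least $-2d_j$. (For $j=k$ there is only one such contribution.)

We keep two of the nonnegative contributions. Since $Y_{j-1}(w)\le d_{j-1}\le\kappa_j$, the first satisfies
$$\kappa_j\theta'\Big(\frac{\tilde y_j-\tilde y_{j-1}}{\kappa_j}\Big)=\min\{(d_{j-1}-y_{j-1}-d_j)_+,\ \kappa_j\}\ge Y_{j-1}(w)-d_j.$$
For the second, choose the index $i$ and the sign for which $\pm\tilde x_i=\|\tilde x\|_\infty$. As $\theta'$ is 1-Lipschitz,
$$\kappa_j\theta'\big(\|\tilde x\|_\infty-d_j/\kappa_j\big)\ge\kappa_jX(w)-d_j.$$
Adding the three bounds proves the claim. □

### Proof of Lemma 2

Condition (i) of Definition 2 is deterministic, so we may assume that it holds. For $\tau\in[a,2a)$, let $I(\tau)=\{s:\tau<A_s\le\tau+h\}$. Let $E_\tau$ be the event
$$|S(\tau+h)-S(\tau)|=\Big|\sum_{s\in I(\tau)}\alpha_s\omega_s\Big|\le\sigma h.$$
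The weights in $I(\tau)$ sum to
$$A_{s(\tau+h)-1}-A_{s(\tau)-1}\ge(\tau+h-h/2)-\tau=h/2.$$
Their Euclidean norm is therefore at least $h/(2\sqrt{\mathrm{card}(I(\tau))})$.

Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, for a nonzero coefficient vector $\lambda$, the density of $\sum_s\lambda_s\omega_s$ is at most $1/(\sqrt2\|\lambda\|)$. It follows that
$$\mathbb P(E_\tau)^2\le8\sigma^2\,\mathrm{card}(I(\tau)).$$

If $|\tau-\tau'|\ge h$, then $I(\tau)$ and $I(\tau')$ are disjoint, so $E_\tau$ and $E_{\tau'}$ are independent. If the walk is flat, the set of such pairs in $[a,2a)^2$ for which both events occur has area at least $(a/2)(a/2-2h)\ge a^2/8$. By Markov's inequality, Fubini's theorem and the Cauchy–Schwarz inequality,
$$\mathbb P(\text{flat})\le\frac8{a^2}\Big(\int_a^{2a}\mathbb P(E_\tau)\,d\tau\Big)^2\le\frac{64\sigma^2}a\int_a^{2a}\mathrm{card}(I(\tau))\,d\tau.$$
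Only indices counted by $n_a$ occur in the last integral, and each occurs for a set of $\tau$ of measure at most $h$. The integral is thus at most $hn_a$. □

### Proof of Lemma 3

As in the proof of Theorem 3, we may assume $\nabla f(w^*)=0$, so that $\|g_t\|\le G$ and $f$ is $G$-Lipschitz. Put $\Psi_b=\Psi+\frac b2\|\cdot-u\|^2$ and $\phi_b=f+\Psi_b$. Let $w_b$ minimize $\phi_b$, and define
$$q_t=\mathbb E\phi_b(w_{t+1})-\phi_b(w_b)\ge0.$$
The iterate $w_{t+1}$ minimizes $U_t(w)=\sum_{s\le t}\alpha_s(\langle g_s,w\rangle+\Psi_b(w))$. Hence, for $v\in\mathrm{dom}\,\Psi$,
$$V_t(v):=U_t(v)-U_t(w_{t+1})\ge\tfrac12bA_t\|v-w_{t+1}\|^2.$$

**One step.** For $t\ge2$, the definitions give
$$V_t(v)=V_{t-1}(v)-V_{t-1}(w_{t+1})+\alpha_t\big(\langle g_t,v-w_{t+1}\rangle+\Psi_b(v)-\Psi_b(w_{t+1})\big).$$
Let $\zeta_t=g_t-\nabla f(w_t)$. Convexity and the gradient bound imply
$$\langle g_t,v-w_{t+1}\rangle\le f(v)-f(w_{t+1})+\langle\zeta_t,v-w_t\rangle+2G\|w_{t+1}-w_t\|.$$
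We combine these relations with the lower bound on $V_{t-1}(w_{t+1})$ and maximize over $\|w_{t+1}-w_t\|$. The result is
$$\alpha_t\big(\phi_b(w_{t+1})-\phi_b(v)\big)\le V_{t-1}(v)-V_t(v)+\alpha_t\langle\zeta_t,v-w_t\rangle+\frac{2G^2\alpha_t^2}{bA_{t-1}}.\tag{18}$$

**Weighted average.** Since $-\nabla f(w_b)\in\partial\Psi_b(w_b)$ and $\alpha_1=1$,
$$V_1(w_b)\le\langle g_1-\nabla f(w_b),w_b-w_2\rangle-\tfrac b2\|w_b-w_2\|^2\le2G^2/b.$$
The weights satisfy $\alpha_t^2\le4A_{t-1}$ for $t\ge2$. Summing (18) with $v=w_b$ and taking expectations yields
$$\sum_{t=2}^{2N}\alpha_tq_t\le16G^2N/b.\tag{19}$$

**Last iterate.** For $N<m\le2N$, define
$$W_m=\sum_{t=m}^{2N}\alpha_t=\frac{\alpha_m(\alpha_m+1)}2,\qquad\bar q_m=\frac1{W_m}\sum_{t=m}^{2N}\alpha_tq_t.$$
By (19), $\bar q_{N+1}\le32G^2/(bN)$.

For $N<m<2N$, sum (18) over $t>m$ with $v=w_{m+1}$. We have $V_m(v)=0$, and $v$ does not depend on the samples after $\xi_m$. Using $\alpha_t\le\alpha_m$ and $A_{t-1}\ge A_N$, we get $\bar q_{m+1}-q_m\le2G^2\alpha_m/(bA_N)$. Consequently,
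$$\bar q_{m+1}-\bar q_m=\frac{\alpha_m}{W_m}(\bar q_{m+1}-q_m)\le\frac{4G^2}{bA_N}\le\frac{8G^2}{bN^2}.$$
Summing over $m$ gives
$$q_{2N}=\bar q_{2N}\le40G^2/(bN).\tag{20}$$

**Distance to the solution.** For every $w$,
$$\tfrac12\big(\|w^*-u\|^2-\|w-u\|^2\big)\le\Delta\|w-w^*\|-\tfrac12\|w-w^*\|^2\le\Delta\rho(w).$$
The second inequality holds because the middle expression is negative when $\|w-w^*\|>4D$. With (15), this gives
$$\mu\rho(w)^2\le\phi_b(w)-\phi_b(w_b)+b\Delta\rho(w).$$
Since $b\Delta\rho\le\mu\rho^2/2+b^2\Delta^2/(2\mu)$, we conclude that
$$\rho(w)^2\le\frac2\mu\big(\phi_b(w)-\phi_b(w_b)\big)+\frac{b^2\Delta^2}{\mu^2}.$$
Both claims now follow from (19), (20) and $A_{2N}=N(N+1)$. □
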